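# Minimax Rates of Multistage and Sequential Sampling for Spatial Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\mathbb R^d$-valued random field indexed by $\mathbb R^N$ may be measured at $n$ sites in order to estimate its marginal density at a given point. The density has smoothness $r$, the field has roughness index $H\in(0,1)$, and the sites are chosen in $m$ stages, each in the light of the earlier measurements. We determine the minimax quadratic error over all designs and all estimators, as a function of $n$, $m$ and the volume $V$ of the region. If $Hd<N$, as is the case for every real-valued field, it is of exact order $n^{-2r/(2r+d/m)}+1/V$. With no limit on the number of stages it is of exact order $(\log n)^2/n+1/V$. Spatial dependence therefore allows a nearly parametric rate in the number of measurements, and the squared logarithm cannot be removed. We also give the exact rates for $Hd>N$, and the rates up to one logarithm for $Hd=N$.

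*Index Terms* — Kernel density estimation, Random field, Sequential design, Minimax rate, Splitting.

*Mathematics Subject Classification*: 62G07, 62L05, 62M40.

## 1 Introduction

In soil science, mining and environmental surveys, the quantity of interest exists at every point of a region, but each measurement of it is expensive. A statistician who wants to know how frequently a given value occurs must decide where to measure, and the cost of that decision is the number of measurements.

Continuous observation is known to be very informative for this problem. Castellana and Leadbetter [13] found that the marginal density of an irregular process observed on $[0,T]$ can be estimated with quadratic error $\mathrm O(1/T)$, and Blanke and Bosq [8] obtained a family of slower minimax rates for more regular paths. Biau [6] established the parametric rate $1/V$ for a field observed on a rectangle of volume $V$. He also showed that a grid of $V^{1+d/(2r)}$ points retains it. Sampling results of this type are due to Bosq [10], Blanke and Pumo [9] and Blanke [7] in time, to Dabo-Niang and Yao [14] for spatial regression, and to Amorino and Gloter [2] for diffusions. Expressed in the number $n$ of measurements, none of these rates improves on the rate $n^{-2r/(2r+d)}$ of an i.i.d. sample. For a scalar diffusion observed on a grid, Amorino and Gloter [3] proved that no estimator can do so.

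The design problem raised in Section 5 of [6] has, however, a feature peculiar to space. One can go back to the neighbourhood of an earlier site and measure again. We show that this freedom changes the rate. For a real-valued field with a twice differentiable density, on a large enough region, the best possible quadratic errors are
$$n^{-4/5},\qquad n^{-8/9},\qquad n^{-12/13},\qquad\ldots,\qquad \frac{(\log n)^2}{n}$$
with one, two, three, and arbitrarily many stages. The number of measurements needed to match continuous observation falls from $V^{1+d/(2r)}$ to $V(\log V)^2$, and no design needs fewer. To our knowledge, neither the upper nor the lower bounds were known for more than one stage.

Our design borrows from two sources. Adding sites near interesting values and correcting by weights is the principle of Thompson's adaptive cluster sampling [19]. Doing so through a sequence of levels is the splitting method of Kahn and Harris [17], and our weights are those of a sequential Monte Carlo sampler [15]. A squared logarithm is familiar as the cost of idealized splitting algorithms [16]. Adaptive evaluation is also known to help in approximating level sets [4], failure probabilities [5] and the minimum of Brownian motion [12], where the target is a functional of a single function. Our target is a feature of the unknown law of the field. Most of our work goes into the lower bounds, which require stationary fields that no sequential strategy can tell apart.

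Section 2 describes the model. Section 3 presents the design and its risk, Section 4 the minimax theorems, and Section 5 their consequence for admissible sampling. All proofs are in Section 6.

## 2 Notations and assumptions

**The fields.** We write $|\cdot|$ for Euclidean norms and $\lambda$ for Lebesgue measure. Fix integers $N,d\ge1$ and reals $r>0$, $H\in(0,1)$, $\beta>N$, $q>2d$ and $L>0$. Let $\mathcal Z$ be the class of measurable $\mathbb R^d$-valued fields $(Z_x,x\in\mathbb R^N)$ satisfying the following conditions.

- $A_1$ – The $Z_x$ have a common density $f$. Its derivatives of orders $0,\ldots,\lceil r\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.
- $A_2$ – For $x\ne y$, the function $g_{x,y}=f_{(Z_x,Z_y)}-f\otimes f$ exists. Its supremum norm is at most $L|x-y|^{-Hd}$ if $|x-y|\le1$, and at most $L|x-y|^{-\beta}$ otherwise.
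- $A_3$ – If $x,y,y'$ have mutual distances at most $\delta\le1$ and $y\neq y'$, then for all Borel sets $A,B$,
$$\mathbf E\big[|Z_x-Z_y|^q;\ Z_y\in A\big]\le L\delta^{Hq}\lambda(A),$$
$$\mathbf E\big[|Z_x-Z_y|^q;\ Z_y\in A,\ Z_{y'}\in B\big]\le L\delta^{Hq}|y-y'|^{-Hd}\lambda(A)\lambda(B).$$

The bound in $A_2$ is integrable exactly when $Hd<N$. This is the spatial Castellana–Leadbetter condition of [6]. Assumption $A_3$ says that increments over a distance $\delta$ are of order at most $\delta^H$. Up to the value of $L$, it follows from $A_1$ and $A_2$ when the paths are $H$-Hölder with a nonrandom constant.

**Example.** Let $G$ have $d$ independent stationary standard Gaussian coordinates, with a correlation $\varrho$ such that $1-\varrho(x)\asymp|x|^{2H}$ near $0$ and $\varrho(x)=\mathrm O(|x|^{-\beta})$ at infinity. The formula for the bivariate normal density gives $A_2$. If $(\zeta,U)$ is a centered Gaussian vector and $\|\cdot\|_*$ is the Mahalanobis norm of $U$, then
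$$\mathbf E\big[|\zeta|^q\mid U=u\big]\le C(\mathbf E|\zeta|^2)^{q/2}(1+\|u\|_*)^q .$$
The last factor is absorbed by the Gaussian density of $U$, which gives $A_3$. Hence $G\in\mathcal Z$ for $L$ large. The same holds for the transformed Gaussian fields $\Phi(G)$ of geostatistics, when $\Phi$ is a diffeomorphism such that $\Phi$ and $\Phi^{-1}$ have bounded derivatives of every positive order.

**The designs.** The region is $\mathcal I_{\mathbf T}=[0,T_1]\times\cdots\times[0,T_N]$, with all $T_i\ge2$, and $V$ is its volume. An *$m$-stage design with budget $n\geq2$* chooses, at each of $m$ stages, a finite list of sites in $\mathcal I_{\mathbf T}$ at which $Z$ is measured. Each list is a measurable function of the earlier measurements and of an auxiliary random variable independent of $Z$. The total number of sites never exceeds $n$.

The case $m=1$ covers grids and all random schemes chosen independently of the field. We write $m=\infty$ for *sequential* designs, with no limit on the number of stages. For a given $z\in\mathbb R^d$, set
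$$R_m(n,\mathbf T)=\inf\ \sup_{Z\in\mathcal Z}\mathbf E\big(\hat f-f(z)\big)^2,$$
the infimum being over all such designs and all estimators. Since $\mathcal Z$ is invariant under translation of the values, we take $z=0$.

**The rates.** Define
$$\theta=\min\Big(1,\frac N{Hd}\Big),\qquad d_m=\frac d{1+\theta+\cdots+\theta^{m-1}},\qquad d_\infty=(1-\theta)d=\Big(d-\frac NH\Big)_+,$$
$$\rho_m(n)=\begin{cases}n^{-2r/(2r+d_m)}&\text{if }d_m>0,\\ (\log n)^2/n&\text{if }d_m=0,\end{cases}
\qquad
\psi(V)=\begin{cases}1/V&\text{if }Hd<N,\\ (\log V)/V&\text{if }Hd=N,\\ V^{-2r/(2r+d_\infty)}&\text{if }Hd>N.\end{cases}$$
Thus $d_m=d/m$ when $Hd\le N$. The letters $c,C$ denote positive constants which may change from line to line. They, and the constants implicit in $\asymp$, depend only on $m$ and the parameters of $\mathcal Z$.

## 3 A branching kernel estimator

Fix a bounded, compactly supported kernel $K$ with integral $1$ and vanishing moments of orders $1,\ldots,\lceil r\rceil-1$, and put $K_h=h^{-d}K(\cdot/h)$. The scheme depends on integers $k,J\ge1$, positive numbers $a_0=1,a_1,\ldots,a_{J-1}$, and bandwidths
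$$1=h_0>h_1>\cdots>h_J=h .$$
We require the distances $\delta_i=h_i^{1/H}$ to satisfy $\delta_{i+1}\le\delta_i/2$. Set
$$\omega_i(u)=(1+|u|/h_i)^q,\qquad \phi_i(u)=h_i^{-d}/\omega_i(u).$$

- *Stage 1.* Draw $k$ independent uniform sites in $\prod_i[T_i/4,3T_i/4]$, each with weight $1/k$.
- *Stage $i+1$.* Each site $x$ of stage $i$, with weight $W_x$, independently produces a Poisson number of new sites with mean $ka_iW_x\phi_i(Z_x)$. They are independent and uniform in the ball $B(x,\delta_i/4)$, and each has weight $1/(ka_i\phi_i(Z_x))$.

The estimator is
$$\hat f=\sum_{x\text{ of stage }J}W_xK_h(Z_x).\tag{3.1}$$
If a stage would bring the number of sites above $n$, we stop before measuring it and return $0$. The descendants of a site of stage $i$ stay within $\delta_i/2$ of it, so all sites lie in $\mathcal I_{\mathbf T}$.

**Theorem 3.1 (ATTAINABLE RATE)** *Let $1\le m\le\infty$. Put $\ell_n=\log n$ if $Hd=N$ and $m\ge2$, and $\ell_n=1$ otherwise. Then, for all $n$ and $\mathbf T$,*
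$$R_m(n,\mathbf T)\le C\big(\ell_n\,\rho_m(n)+\psi(V)\big).$$
*When $n$ and $V$ exceed a constant, the bound is attained by the scheme above.*

**Remark 1.** For $Hd<N$ and $m=\infty$, the proof shows that one may take $\delta_i=2^{-i}$, $a_i=1$ and $h\asymp n^{-1/2}$, with any bounded compactly supported probability kernel. This choice works for all $r\ge1$ at once, although it uses $H$. The proof of Theorem 3.1 is also valid for $H=1$, and so applies to differentiable Gaussian fields.

## 4 Minimax rates

The following theorem is our main result.

**Theorem 4.1 (MINIMAX RATE)** *There exists $L_0=L_0(N,d,r,H,\beta,q)$ such that, for $L\ge L_0$, $1\le m\le\infty$ and all $n$ and $\mathbf T$,*
$$R_m(n,\mathbf T)\ge c\big(\rho_m(n)+\psi(V)\big).\tag{4.1}$$
*This remains true if $\mathcal Z$ is restricted to strictly stationary and isotropic fields with $|Z_x-Z_y|\le L|x-y|^H$ for all $x,y$. Consequently, if $Hd\ne N$ or $m=1$,*
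$$R_m(n,\mathbf T)\asymp\rho_m(n)+\psi(V).$$
*In particular, if $Hd<N$,*
$$R_m(n,\mathbf T)\asymp n^{-2r/(2r+d/m)}+\frac1V\quad(m<\infty),\qquad R_\infty(n,\mathbf T)\asymp\frac{(\log n)^2}n+\frac1V .$$

The origin of the squared logarithm can be described informally. The probability of a small ball around $z$ is a product of about $\log n$ conditional probabilities, one for each scale. On average a measurement informs on a bounded number of them, wherever it is taken. Each factor can therefore be changed by a relative amount $n^{-1/2}$ without detection, and together these changes move $f(z)$ by $n^{-1/2}\log n$.

The design of Section 3 is aimed at the point $z$. The next result shows that this is necessary.

**Theorem 4.2 (UNTARGETED DESIGNS)** *Let $L\ge L_0$. If a single sequential design must serve for all $z$, then*
$$\inf\ \sup_{Z\in\mathcal Z}\ \sup_{z\in\mathbb R^d}\mathbf E\big(\hat f(z)-f(z)\big)^2\asymp n^{-2r/(2r+d)}+\psi(V).$$

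**Remark 2.** For $Hd=N$ and $m\ge2$, Theorems 3.1 and 4.1 differ by a factor $\log n$ in the first term. We do not determine the exact power of the logarithm in this case, which cannot occur for $d\le N$.

## 5 Admissible sampling

However large $n$ is, the risk is at least of order $\psi(V)$. Bosq [10] and Biau [6] call a grid admissible if it is, in order of magnitude, the coarsest one that retains the rate of continuous observation. We ask the same question of all designs.

**Corollary 5.1** *Let $L\ge L_0$, $Hd\ne N$ and $V\to\infty$. Then $R_m(n,\mathbf T)=\mathrm O(\psi(V))$ if and only if $n/n_m^*$ is bounded away from $0$, where $n_m^*$ is given by the following table.*

| | $m<\infty$ | $m=\infty$ |
|---|---|---|
| $Hd<N$ | $V^{1+d/(2rm)}$ | $V(\log V)^2$ |
| $Hd>N$ | $V^{(2r+d_m)/(2r+d_\infty)}$ | $V$ |

This follows from Theorem 4.1 by solving $\rho_m(n)=\mathrm O(\psi(V))$. For $Hd<N$, the size $V^{1+d/(2r)}$ of the grid in [6, Theorem 5.1] is thus optimal among all one-stage designs, regular or not. A second stage replaces the required number of measurements per unit volume by its square root.

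## 6 Proofs

### Proof of Theorem 3.1

For $0<h\le s\le1$, let $\Lambda(s,h)=s^{-\theta d}h^{-(1-\theta)d}$, multiplied by $\log(es/h)$ when $Hd=N$. Integration in polar coordinates shows that, for every ball $B\subset\mathbb R^N$ of radius $s^{1/H}/4$,
$$\frac1{\lambda(B)}\int_B\min\big(h^{-d},|t|^{-Hd}\big)\,\mathrm dt\le C\Lambda(s,h).\tag{6.1}$$
We first run the scheme without the stopping rule. Write $\mu_i(F)=\sum W_xF(x)$, the sum being over the sites of stage $i$.

**Lemma 6.1** *Let $1\le i\le J$ and $|\kappa|\le\phi_i$. Then $\mu_i(\kappa\circ Z)$ has mean $\int\kappa f$ and variance at most $C\sigma^2$, where*
$$\sigma^2=\frac{\Lambda(1,h)}V+\frac1k\sum_{l=0}^{J-1}\frac{h_l^d\,\Lambda(h_{l+1},h)}{a_l}.$$

**Proof.** Let $(X_l)$ be a random walk independent of $Z$, with $X_1$ distributed as a site of stage 1 and $X_{l+1}-X_l$ uniform in $B(0,\delta_l/4)$. The expected total weight of the children of a site equals its own weight. By induction, the mean of $\mu_l$ given $Z$ is the law of $X_l$. Put
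$$G_l(x)=\mathbf E[\kappa(Z_{X_i})\mid X_l=x,Z],\qquad U_0=\mathbf E[\kappa(Z_{X_i})\mid Z],\qquad U_l=\mu_l(G_l).$$
Given $Z$, the sequence $U_0,\ldots,U_i$ is a martingale ending at $\mu_i(\kappa\circ Z)$. This gives the mean.

The density of $X_i$ is at most $2^N/V$, and
$$|\mathrm{Cov}(\kappa(Z_x),\kappa(Z_y))|\le C\min(h^{-d},\|g_{x,y}\|_\infty).$$
By $A_2$ and (6.1), $\mathrm{Var}\,U_0\le C\Lambda(1,h)/V$. Next, $\mathbf E(U_1-U_0)^2\le k^{-1}\mathbf EG_1(X_1)^2$. For $1\le l<i$, the variance formula for compound Poisson sums gives
$$\mathbf E(U_{l+1}-U_l)^2=\frac{h_l^d}{ka_l}\,\mathbf E\big[\omega_l(Z_{X_l})\,G_{l+1}(X_{l+1})^2\big].\tag{6.2}$$

Put $x=X_l$, and let $y,y'$ be the positions at time $i$ of two independent continuations of the walk from $X_{l+1}$. The expectation on the right of (6.2) is at most $\mathbf E[\omega_l(Z_x)\phi_i(Z_y)\phi_i(Z_{y'})]$. The three points have mutual distances at most $\delta_l$. Since $h_i\le h_l$, we have $\omega_l(Z_x)\le\omega_i(Z_y)\,\omega_l(Z_x-Z_y)$, and likewise with $y'$. Taking the geometric mean of these two bounds, we obtain
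$$\omega_l(Z_x)\phi_i(Z_y)\phi_i(Z_{y'})\le \frac{\omega_l(Z_x-Z_y)+\omega_l(Z_x-Z_{y'})}{2\,h_i^{2d}\,\omega_i(Z_y)^{1/2}\,\omega_i(Z_{y'})^{1/2}}.$$
Now $\omega_l(u)\le C(1+|u|^q\delta_l^{-Hq})$, and $\int\omega_i^{-1/2}\le Ch_i^d$ because $q>2d$. By $A_1$–$A_3$, the expectation of the right-hand side given $x,y,y'$ is at most
$$C\min\big(h_i^{-d},|y-y'|^{-Hd}\big).$$
The first bound here comes from the one-point inequalities, after bounding one factor $\omega_i^{-1/2}$ by $1$. The second comes from the two-point inequalities.

If $l+1=i$, we use $h_i^{-d}\le\Lambda(h_{l+1},h)$. Otherwise $y-y'$ is the sum of a uniform variable in $B(0,\delta_{l+1}/4)$ and an independent vector, and (6.1) gives the bound $C\Lambda(h_{l+1},h)$. The same argument without the factor $\omega_l$ gives $\mathbf EG_1(X_1)^2\le C\Lambda(h_1,h)$. Summing the variances of the increments proves the lemma. ■

Let $\bar a=\sum_{l<J}a_l$ and $k=\lfloor c_0n/\bar a\rfloor$, with $c_0$ small. Given $Z$ and the past, the number of sites of stage $l+1$ is Poisson with mean $ka_l\,\mu_l(\phi_l\circ Z)$. Since $\int\phi_lf\le C$, the total number $\mathcal N$ of sites satisfies $\mathbf E\mathcal N\le Ck\bar a\le n/2$.

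The Poisson fluctuations are orthogonal and have total variance at most $n/2$. By Lemma 6.1, the sum of the conditional means has standard deviation at most $Ck\bar a\sigma$. Chebyshev's inequality yields
$$\mathbf P(\mathcal N>n)\le C(1/n+\sigma^2)\le C\sigma^2.$$
On this event the squared error is at most $L^2$. Moreover $|K_h|\le C\phi_J$, and $|\int K_hf-f(0)|\le Ch^r$ by Taylor's formula. The stopped scheme therefore has risk at most $C(h^{2r}+\sigma^2)$.

We may assume that $\rho_m(n)+\psi(V)$ is below a small constant, since otherwise the estimator $0$ suffices. Choose $h^{2r}\asymp\rho_m(n)+\psi(V)$. Then $\Lambda(1,h)/V\le C\psi(V)$ and $\log(e/h)\le C\log n$. If $d_m>0$, we also have $h^{-d_m}/n\le C\rho_m(n)$. It remains to bound the second term of $\sigma^2$.

*Case $m<\infty$.* Take $J=m$, $a_l=1$ and $h_l=h^{1-t_l}$, where $t_l=(d_m/d)\sum_{0\le j<m-l}\theta^j$. Then $t_0=1$, $t_m=0$ and $t_l-\theta t_{l+1}=d_m/d$. Hence
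$$h_l^d\,h_{l+1}^{-\theta d}\,h^{-(1-\theta)d}=h^{-d_m}\quad\text{for every }l,$$
and the term is at most $C\ell_nh^{-d_m}/n$. The condition $\delta_{l+1}\le\delta_l/2$ holds because $h$ is small.

*Case $m=\infty$.* Take $h$ of the form $2^{-JH}$, with $h_l=2^{-lH}$ and $a_l=h_l^{d_\infty/2}$. If $d_\infty=0$, then $\bar a=J\le C\log n$ and the term is at most $C\ell_nJ^2/n$. If $d_\infty>0$, then $\bar a\le C$ and the term is at most $Cn^{-1}h^{-d_\infty}\sum_lh_l^{d_\infty/2}\le Ch^{-d_\infty}/n$.

In every case $k\ge1$, since $n$ is large, and the theorem follows. ■

### Proof of Theorem 4.1

We construct a reference field $Y$ and bound the efficiency with which any design can find its small values. We then perturb $Y$ in two ways, one giving the powers in (4.1) and the other the logarithms.

**The reference field.** A series built on fixed lattices would not be stationary, and randomly shifted lattices would create dependence at infinite range. We use instead a variant of random sequential packing (compare [18]).

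**Lemma 6.2** *There is a stationary isotropic point process $\Pi$ in $\mathbb R^N$ whose points are at least $1/3$ apart, and such that every location is within $2/3$ of $\Pi$. Moreover, there are processes $\Pi^t\subset\Pi$, $t=1,2,\ldots$, such that:*

(1) *the restrictions of $\Pi^t$ to two sets more than $2t$ apart are independent;*

(2) *$\mathbf P(\Pi\cap B\ne\Pi^t\cap B)\le Ce^{-c\sqrt t}$ for every ball $B$ of radius $2$.*

**Proof.** We work at three times the required scale. Let $P_1,P_2,\ldots$ be independent unit Poisson processes, and let $\alpha_t=2-t^{-1/(2N)}$. Start from $\Pi^0=\emptyset$. Form $\Pi^t$ by adding to $\Pi^{t-1}$ the points of $P_t$ which are farther than $\alpha_t$ from $\Pi^{t-1}$ and farther than $1$ from the rest of $P_t$. The union $\Pi$ is $1$-separated. The restriction of $\Pi^t$ to a set depends only on the Poisson points within $2t$ of it, which gives (1) after rescaling.

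For $x\in\mathbb R^N$ and $0<\varepsilon\le1$, we have
$$\mathbf P\big(\mathrm{dist}(x,\Pi^s)>\alpha_s+\varepsilon\big)\le(1-c\varepsilon^N)^s.$$
Indeed, in each round $u\le s$, with probability at least $c\varepsilon^N$ the process $P_u$ has a single point in $B(x,2)$, lying in $B(x,\varepsilon)$. That point is added if $\mathrm{dist}(x,\Pi^{u-1})>\alpha_s+\varepsilon$. Letting $s\to\infty$ for rational $x$ and $\varepsilon$ shows that almost surely every location is within $2$ of $\Pi$.

Suppose a point is added to a given ball of radius $6$ in round $t\ge2$. Put $s=\lfloor t/2\rfloor$ and $\varepsilon=(\alpha_t-\alpha_s)/2\asymp t^{-1/(2N)}$. Then some point of a fixed $\varepsilon$-net of the ball is farther than $\alpha_s+\varepsilon$ from $\Pi^s$. This has probability at most $C\sqrt t\,e^{-c\sqrt t}$. Summing over the later rounds gives (2). ■

Let $\Pi_*,\Pi_0,\Pi_1,\ldots$ be independent, with $\Pi_*$ distributed as $\Pi$ and $\Pi_j$ as $2^{-j}\Pi$. We call this family the *geometry*. A *node of level $j$* is a pair $(j,p)$ with $p\in\Pi_j$, and its *ball* is the open ball $B(p,2^{-j})$. The *cone* of $x$ is the set of nodes $(j,p)$ with $|p-x|<2^{1-j}$. It has at most $C$ nodes at each level. Set
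$$b_j=2^{-jH},\qquad \chi_{j,p}(x)=\frac{(1-2^j|x-p|)_+}{\sum_{p'\in\Pi_j}(1-2^j|x-p'|)_+}.$$
At level $j$ these functions sum to $1$ and are $C2^j$-Lipschitz, and $\max_p\chi_{j,p}(x)\ge c$ for every $x$. Define $\chi_{*,p}$ from $\Pi_*$ as at level $0$.

Given coefficients $\zeta_{j,p}\in\mathbb R^d$, let
$$S_j(x)=\sum_{i=0}^{j}b_i\sum_{p\in\Pi_i}\chi_{i,p}(x)\,\zeta_{i,p},\qquad 0\le j\le\infty.$$
Since $0<H<1$, we have $\sum_ib_i\min(1,2^it)\le Ct^H$. Hence there is a constant $C_0$ such that, whenever all $|\zeta_{j,p}|\le2$,
$$|S_j(x)-S_j(y)|\le C_0|x-y|^H,\qquad |S_\infty(x)-S_{j-1}(x)|\le C_0b_j.\tag{6.3}$$

Let $\gamma$ be the density proportional to $\exp(-1/(1-|u|^2))$ on the unit ball of $\mathbb R^d$. Given the geometry, let the $\xi_{j,p}$ be independent with density $\gamma$. The reference field $Y$ is $S_\infty$ with $\zeta=\xi$.

**Lemma 6.3** *Let $Z$ be a stationary field built from the geometry and from marks which are independent given the geometry. Assume that:*

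(i) *$|Z_x-Z_y|\le C|x-y|^H$;*

(ii) *$Z_x$ is a function of the cone of $x$, of $\Pi_*\cap B(x,2)$, and of their marks;*

(iii) *given the geometry, $Z_x$ has a density bounded by $C$, and $(Z_x,Z_y)$ has a density bounded by $C\min(1,|x-y|)^{-Hd}$.*

*Then $A_2$ and $A_3$ hold for all $L$ larger than a constant.*

**Proof.** Assumption $A_3$, and $A_2$ for $|x-y|<8$, follow from (i) and (iii). Let $|x-y|\ge8$. By (ii), $Z_x$ and $Z_y$ are independent given the geometry. Hence $\int_{A\times B}g_{x,y}$ is the covariance of the conditional probabilities of $\{Z_x\in A\}$ and $\{Z_y\in B\}$. These are functions of the parts of the geometry listed in (ii), bounded by $C\lambda(A)$ and $C\lambda(B)$. Extend them to all configurations with the same bounds.

Replace $\Pi_j$ by its approximation from Lemma 6.2 with $t=\lfloor2^j|x-y|/8\rfloor$, treating $\Pi_*$ like $\Pi_0$. The two functions become independent. They are changed with probability at most $C\sum_j\exp(-c\sqrt{2^j|x-y|})$. Thus $\|g_{x,y}\|_\infty\le C\exp(-c\sqrt{|x-y|})$. ■

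The field $Y$ satisfies (i) and (ii). Given the geometry, choose $p$ with $\chi_{0,p}(x)\ge c$. Then $Y_x$ is the sum of $\chi_{0,p}(x)\xi_{0,p}$ and an independent variable which is arbitrarily small with positive probability. Its conditional density is therefore bounded by $C$, and its density $f_Y$ has bounded derivatives of all orders, with $f_Y(0)>0$.

For $x\ne y$, take
$$j\ge0\text{ minimal with }3\cdot2^{-j}\le|x-y|,\qquad p\in\Pi_j\text{ with }\chi_{j,p}(y)\ge c.\tag{6.4}$$
This node is outside the cone of $x$. Given all the other coefficients, $Y_x$ is fixed and $Y_y$ has a density bounded by $Cb_j^{-d}$. This proves (iii) for $Y$.

**Searching for small values.** Run a design on $Y$, and call a site $x$ an *$h$-hit* if $|Y_x|\le h$. Let $M(h)$ be the number of unit lattice cubes containing an $h$-hit.

**Proposition 6.1** *For every $m$-stage design with budget $n$, where $1\le m\le\infty$, the following hold.*

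(1) *For $0<h\le1$, $\ \mathbf EM(h)\le C\min\big(nh^{d_m},Vh^{d_\infty}\big)$.*

(2) *Fix $A>0$. Let $D$ be the number of nodes $(j,p)$ with $j\ge1$ which belong to the cone of some site and satisfy $|Y_p|\le Ab_j$. Then $\mathbf ED\le C_An$.*

**Proof of (1).** Condition on the geometry and on the auxiliary variable of the design. We shall use the following observation.

(F) *Let $I$ be a set of nodes whose balls lie in a set $U$. The run of the design, up to and including the choice of the first list of sites that meets $U$, is a function of the coefficients outside $I$.*

This holds because no measurement made until then involves a coefficient in $I$.

For a site $x$, let $\Delta(x)$ be the minimum of $1$ and its distance to the sites of earlier stages. If $\Delta(x)>0$, select the least $j$ with $2^{1-j}\le\Delta(x)$, and a node $(j,p)$ with $\chi_{j,p}(x)\ge c$. Its ball contains no earlier site. Applying (F) to each possible node, we see that the selected coefficient still has density $\gamma$ given the earlier stages. Thus
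$$\mathbf P\big(|Y_x|\le h\mid\text{earlier stages}\big)\le C\big(h/\Delta(x)^H\big)^d.\tag{6.5}$$

Let $M_i(h)$ count the lattice cubes containing an $h$-hit from the first $i$ stages. Here the mesh of the lattice is $1$ if $\theta=1$, and $h^{1/H}$ if $\theta<1$. We claim that, for $i\ge2$ and $h\le s\le1$,
$$\mathbf EM_i(h)\le Cn(h/s)^d+C(h/s)^{d_\infty}\,\mathbf EM_{i-1}(C_1s).\tag{6.6}$$
Put $\delta=s^{1/H}$. By (6.5), the sites of stage $i$ with $\Delta\ge\delta$ contribute at most the first term. Every other $h$-hit lies within $\delta$ of a site of the first $i-1$ stages, possibly itself. By (6.3) that site is a $(1+C_0)s$-hit. This proves (6.6) when $\theta=1$.

Suppose now that $\theta<1$. Let $Q$ be a lattice cube of mesh $\delta$, and $Q^+$ its closed $\delta$-neighbourhood. Let $\nu_Q$ be the number of lattice cubes of mesh $h^{1/H}$ which meet $Q\cap\{|Y|\le h\}$. Take the least $j$ with $2^{1-j}\le\delta$, and let $I$ consist of the nodes of level $j$ whose balls meet $Q$. These balls lie in $Q^+$. Consider the event
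$$E_Q=\big\{\text{a site of the first }i-1\text{ stages lies in }Q^+\big\}\cap\big\{\inf\nolimits_Q|S_{j-1}|\le(1+C_0)s\big\}.$$
The second condition is automatic if $\nu_Q>0$. The remaining hits therefore occupy at most $\sum_Q\nu_Q\mathbf 1_{E_Q}$ cubes.

By (F), $E_Q$ is determined by the coefficients outside $I$. Given these, each $Y_y$ with $y\in Q$ has a density bounded by $Cs^{-d}$. At most $C(s/h)^{N/H}$ small cubes meet $Q$. Fix a point $y\in Q$ in each of them. A small cube is counted in $\nu_Q$ only if $|Y_y|\le Ch$ at its point. Consequently
$$\mathbf E[\nu_Q\mathbf 1_{E_Q}]\le C(h/s)^{d_\infty}\,\mathbf P(E_Q).\tag{6.7}$$
On $E_Q$, the site in $Q^+$ is a $C_1s$-hit for a suitable constant $C_1$. Hence $\sum_Q\mathbf 1_{E_Q}\le CM_{i-1}(C_1s)$, and (6.6) follows.

We now prove by induction that $\mathbf EM_i(h)\le C_inh^{d_i}$ for all $h>0$. This is trivial for $h>1$, and follows from (6.5) for $i=1$. In (6.6), choose $s=h^{1-d_i/d}$. Since $d_{i-1}(1-d_i/d)=\theta d_i$, both terms are at most $Cnh^{d_i}$. As $M(h)\le2^NM_m(h)$, the bound $Cnh^{d_m}$ holds for finite $m$.

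It remains to show that $\mathbf EM(h)\le C\min(n,V)h^{d_\infty}$ for every design. This is trivial if $d_\infty=0$. Otherwise apply (6.7) with $s=1$, allowing sites of all stages in the definition of $E_Q$. At most $C\min(n,V)$ of the events $E_Q$ can occur, which gives the bound.

**Proof of (2).** We may suppose that the sites are measured one at a time. Let $X$ be the final set of sites. For a node counted by $D$, let $X_{j,p}=X\cap B(p,6\cdot2^{-j})$. Call the node *narrow* if this set has diameter at most $2^{-j}$, and *wide* otherwise.

For a narrow node, $X_{j,p}$ lies in $B(p,3\cdot2^{-j})$. Its earliest site $x$ therefore satisfies $\Delta(x)\ge2^{-j}$ and $|Y_x|\le(A+3C_0)b_j$. Each pair $(x,j)$ arises from at most $C$ nodes. By (6.5), the expected number of narrow nodes is at most
$$C_A\,\mathbf E\sum_{x}\ \sum_{j:\,2^{-j}\le\Delta(x)}\big(b_j/\Delta(x)^H\big)^d\le C_An.$$

The count of wide nodes is deterministic, in the spirit of the linear bounds for well-separated decompositions [11]. Draw a Euclidean minimal spanning tree of $X$. For a wide node, $X_{j,p}$ contains $x,x'$ with $2^{-j}<|x-x'|\le12\cdot2^{-j}$. By minimality, no edge of the tree path from $x$ to $x'$ is longer than $|x-x'|$. This path has length at least $2^{-j}$ inside $B(p,7\cdot2^{-j})$, and at a given level these balls have bounded overlap. Writing $|e|$ for the length of an edge $e$, the number of wide nodes is at most
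$$C\sum_j2^j\sum_{e:\,|e|\le12\cdot2^{-j}}|e|=C\sum_e\ \sum_{j:\,2^j|e|\le12}2^j|e|\le Cn.\qquad■$$

**A testing bound.** We use a stopped form of Le Cam's two-point method (see [20, Chapter 2]). The affinity of two laws is $\int\sqrt{\mathrm dP\,\mathrm dQ}$.

**Lemma 6.4** *Let $\mathbf P_0,\mathbf P_1$ be two laws of a finite sequence $O_0,O_1,\ldots$, giving $O_0$ the same distribution. Each index $t\ge1$ is declared informative or not on the basis of $O_0,\ldots,O_{t-1}$. Suppose that the two conditional laws of $O_t$ given the past have affinity at least $1-\varepsilon$ if $t$ is informative, and coincide otherwise. Let $D$ be the number of informative indices. If $\varepsilon\,\mathbf E_0D\le1/128$, then for every statistic $\hat\vartheta$ and all reals $\vartheta_0,\vartheta_1$,*
$$\max_{i=0,1}\mathbf E_i(\hat\vartheta-\vartheta_i)^2\ge(\vartheta_1-\vartheta_0)^2/8.$$

**Proof.** Put $D_0=4\mathbf E_0D$. Let $\mathbf P'$ use the transitions of $\mathbf P_1$ at the first $\lfloor D_0\rfloor$ informative indices, and those of $\mathbf P_0$ elsewhere. By backward induction, its affinity with $\mathbf P_0$ is at least $(1-\varepsilon)^{\lfloor D_0\rfloor}$. Their total variation distance is therefore at most $\sqrt{2\varepsilon D_0}\le1/4$.

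The laws $\mathbf P'$ and $\mathbf P_1$ agree on $\{D\le D_0\}$, and $\mathbf P_0(D>D_0)\le1/4$. Hence $\int\min(\mathrm d\mathbf P_0,\mathrm d\mathbf P_1)\ge1/2$. Integrate the inequality $(\hat\vartheta-\vartheta_0)^2+(\hat\vartheta-\vartheta_1)^2\ge(\vartheta_1-\vartheta_0)^2/2$ against this minimum. ■

**The powers of $n$ and $V$.** Choose $h_*\le1$ and $c_1>0$ such that $f_Y\ge c_1$ on $B(0,h_*)$. Let $w$ be a smooth function with compact support in the open unit ball, with $\partial_1w(0)>0$ and $|\partial_1w|\le c_1/2$. For $h\le h_*$ and $|t|\le1$, define on $B(0,h)$
$$\Theta_t(u)=\Big(\int_0^{u_1}f_Y(s,u_2,\ldots,u_d)\,\mathrm ds+th\,w(u/h),\ u_2,\ldots,u_d\Big).$$
The first coordinate increases with $u_1$ at rate at least $c_1/2$, and $\Theta_t=\Theta_0$ near the boundary. Thus $\Psi_t=\Theta_t^{-1}\circ\Theta_0$ is a diffeomorphism of $B(0,h)$, which we extend by the identity. The first derivatives of $\Psi_t(u)$ and $\Psi_t^{-1}(u)$ in $(t,u)$ are bounded uniformly in $h$. Since $\Theta_t$ has Jacobian $f_Y+t(\partial_1w)(\cdot/h)$, this function is the density of $\Psi_t(Y_x)$.

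Attach independent signs $\varepsilon_p=\pm1$ with mean $\eta\in[0,h^r]$ to the points of $\Pi_*$, and set
$$\tau(x)=\sum_{p\in\Pi_*}\chi_{*,p}(x)\varepsilon_p,\qquad Z_x=\Psi_{\tau(x)}(Y_x).$$
This field is stationary and isotropic. As $\tau$ is independent of $Y$ and has mean $\eta$, its marginal density is
$$f_\eta=f_Y+\eta\,(\partial_1w)(\cdot/h).$$
This density satisfies $A_1$ with a fixed constant. The function $\tau$ is bounded and Lipschitz, so (i) and (ii) of Lemma 6.3 hold. Property (iii) is inherited from $Y$ by conditioning on the signs. Hence $Z\in\mathcal Z$ when $L$ exceeds a constant independent of $h$ and $\eta$.

We compare the values $0$ and $\eta$ of the parameter. Reveal at the outset the geometry, the whole field $Y$ and the auxiliary variable. Whenever a site $x$ satisfies $|Y_x|\le h$, reveal one by one the signs of $\Pi_*\cap B(x,1)$ not yet seen. At all other sites $Z_x=Y_x$, so this information determines every measurement. At most $CM(h)$ signs are revealed, each with affinity at least $1-\eta^2$.

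Given $\tau$, the design is an $m$-stage design run on $Y$, so Proposition 6.1(1) applies. Take $\eta=ch^r$ with $c$ small, and either $h=h_*n^{-1/(2r+d_m)}$ or $h=h_*V^{-1/(2r+d_\infty)}$. In both cases $\eta^2\mathbf E_0M(h)$ is small. Since $f_\eta(0)-f_0(0)=\eta\,\partial_1w(0)$, Lemma 6.4 gives
$$R_m(n,\mathbf T)\ge c\max\big(n^{-2r/(2r+d_m)},\,V^{-2r/(2r+d_\infty)}\big).\tag{6.8}$$

**The logarithms.** We now spread the perturbation over many scales. A perturbation of logarithmic shape is also behind the $\log T/T$ lower bound for planar diffusions in [1]. Here it must be carried by the coefficients of the field, so that Proposition 6.1(2) applies.

Fix a smooth compactly supported $v:\mathbb R^d\to\mathbb R^d$ with $v(u)=-u$ for $|u|\le3C_0+1$. Put $\bar r=\lceil r\rceil+1$, and let $\eta\ge0$ and $J\ge1$ satisfy
$$\eta\,b_J^{-\bar r}\le c_2,\tag{6.9}$$
with $c_2$ a small constant. In particular $\eta\|v\|_\infty\le1$ and $\eta J$ is small. Define recursively
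$$\zeta_{j,p}=\xi_{j,p}+\eta\,v\big(S_{j-1}(p)/b_j\big)\qquad(1\le j\le J),$$
and put $\zeta_{j,p}=\xi_{j,p}$ at the other levels. Let $Z=S_\infty$, and denote its marginal density again by $f_\eta$. This field is stationary and isotropic, satisfies (6.3), and equals $Y$ when $\eta=0$.

If $(j,p)$ is in the cone of $x$, $i<j$ and $|p'-p|<2^{-i}$, then $|p'-x|<2^{1-i}$. So $S_{j-1}(p)$ involves only nodes in the cone of $x$, and (ii) holds.

**Lemma 6.5** *Under (6.9), $Z\in\mathcal Z$ for all $L$ larger than a constant independent of $\eta$ and $J$. Moreover, uniformly in $J$,*
$$f_\eta(0)=(1-\eta)^{-Jd}\big(f_Y(0)+\mathrm O(\eta)\big).$$

**Proof.** Fix $x$ and the geometry. Write the coefficients of level $0$ in the cone of $x$ as $a,a+\xi'_2,\ldots,a+\xi'_l$, where $l\le C$. The pair $(a,\xi')$ has the smooth density $\Gamma(a,\xi')=\gamma(a)\prod_i\gamma(a+\xi'_i)$, whose support is bounded. Fix $\xi'$ and the $\xi_{j,p}$ with $j\ge1$, and regard $Z_x=F_\eta(a)$ as a function of $a\in\mathbb R^d$.

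For $|y-x|\le1$, the difference $S_0(y)-a$ does not depend on $a$. For $1\le j\le J$,
$$\partial_aS_j(y)=\partial_aS_{j-1}(y)+\eta\sum_p\chi_{j,p}(y)\,Dv\big(S_{j-1}(p)/b_j\big)\,\partial_aS_{j-1}(p).\tag{6.10}$$
The levels above $J$ do not depend on $a$. If $|y-x|\le2^{-j}$, every point $p$ occurring in (6.10) satisfies $|p-x|<2^{-(j-1)}$.

Let $e_j$ be the largest supremum norm of the derivatives of orders $1,\ldots,\bar r$ of $a\mapsto S_j(y)-a$, over all $y$ with $|y-x|\le2^{-j}$. Then $e_0=0$. As long as $e_{j-1}\le1$, the chain rule gives $e_j\le e_{j-1}+C\eta\,b_j^{1-\bar r}$. By (6.9), $e_J\le Cc_2$. Thus $F_\eta$ is a diffeomorphism of $\mathbb R^d$, and its inverse has uniformly bounded derivatives of orders $1,\ldots,\bar r$.

Given the geometry, the density of $Z_x$ at $u$ is
$$\mathbf E\int\Gamma\big(F_\eta^{-1}(u),\xi'\big)\,\big|\det DF_\eta^{-1}(u)\big|\,\mathrm d\xi',\tag{6.11}$$
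the expectation being over the levels $j\ge1$. This function has uniformly bounded derivatives of orders $0,\ldots,\lceil r\rceil$. This proves $A_1$ and the first half of (iii).

For the second half, take the node $(j,p)$ of (6.4), on which $Z_x$ does not depend. Differentiating the recursion with respect to $\xi_{j,p}$ gives
$$\big\|\partial Z_y/\partial\xi_{j,p}-b_j\chi_{j,p}(y)\,\mathrm{Id}\big\|\le\big((1+C\eta)^J-1\big)b_j .$$
Since $\eta J$ is small, the map $\xi_{j,p}\mapsto Z_y$ is injective, with Jacobian at least $cb_j^d$. Given the other coefficients, $Z_y$ therefore has a density bounded by $Cb_j^{-d}$. So (iii) holds, and Lemma 6.3 gives $Z\in\mathcal Z$.

Finally, evaluate (6.11) at $u=0$. Suppose that $a=F_\eta^{-1}(0)$ satisfies $\Gamma(a,\xi')\neq0$. Then (6.3) applies and $Z_x=0$, so $|S_{j-1}(p)|\le3C_0b_j$ at every node of the cone of $x$ with $j\ge1$. At all these nodes, $Dv(S_{j-1}(p)/b_j)=-\mathrm{Id}$. Induction in (6.10) gives $\partial_aS_j(y)=(1-\eta)^j\,\mathrm{Id}$ for $|y-x|\le2^{-j}$ and $j\le J$. The determinant in (6.11) therefore equals $(1-\eta)^{-Jd}$.

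On the other hand, $F_0$ is a translation and $|F_\eta-F_0|\le\eta\|v\|_\infty\sum_jb_j\le C\eta$. Hence $|F_\eta^{-1}(0)-F_0^{-1}(0)|\le C\eta$. As $\Gamma$ is Lipschitz with bounded support, the formula follows by averaging over the geometry. ■

It follows that $f_\eta(0)-f_Y(0)\ge c\,\eta J$ once $J$ exceeds a constant. We now compare $Y$ with $Z$.

Reveal at the outset the geometry, the auxiliary variable, and the coefficients of level $0$ and of the levels above $J$. For each successive site, reveal the $\zeta_{j,p}$ of its cone not yet seen, in increasing order of $j$. This determines the measurement.

When $\zeta_{j,p}$ is about to be revealed, $S_{j-1}(p)$ is already known, and nothing revealed so far involves $\xi_{j,p}$. Its conditional density is thus $\gamma$ for the field $Y$, and $\gamma(\cdot-\eta v(S_{j-1}(p)/b_j))$ for the field $Z$. Since $\sqrt\gamma$ is smooth with compact support, the affinity is at least $1-C\eta^2$. Declare the step informative when $v(S_{j-1}(p)/b_j)\ne0$. For the field $Y$, this forces $|Y_p|\le Ab_j$ with a fixed $A$, by (6.3).

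By Proposition 6.1(2), the expected number of informative steps under $Y$ is at most $Cn$, whatever the value of $J$. Take $\eta=c\,n^{-1/2}$ and $J=\lfloor c'\log n\rfloor$, with $c$ and $c'$ small enough for (6.9) and Lemma 6.4. For large $n$ and every $m$, we obtain
$$R_m(n,\mathbf T)\ge c\,(\eta J)^2\ge c\,(\log n)^2/n.\tag{6.12}$$

Suppose finally that $Hd=N$. At most $CV2^{jN}$ nodes of level $j$ lie in cones of points of $\mathcal I_{\mathbf T}$. Given the geometry, each satisfies $|Y_p|\le Ab_j$ with probability at most $Cb_j^d=C2^{-jN}$. The expected number of informative steps is therefore also at most $CVJ$. The choices $J=\lfloor c'\log V\rfloor$ and $\eta=c(VJ)^{-1/2}$ give, for large $V$,
$$R_m(n,\mathbf T)\ge c\,(\log V)/V.\tag{6.13}$$

For bounded $n$, respectively bounded $V$, the bounds (6.12) and (6.13) follow from (6.8). Together these three inequalities prove (4.1). All the fields used are stationary, isotropic and Hölder with a fixed constant. The two-sided statements follow from Theorem 3.1. ■

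### Proof of Theorem 4.2

The upper bound is Theorem 3.1 with $m=1$, since that design does not depend on $z$. The lower bound $c\,\psi(V)$ is contained in Theorem 4.1.

For the remaining term, let $h=h_*n^{-1/(2r+d)}$, and place at least $ch^{-d}$ disjoint balls of radius $h$ in $B(0,h_*)$. In each of them apply the perturbation used for (6.8), centered at that ball and driven by its own independent family of signs on $\Pi_*$. The balls are disjoint, so the verification that the field belongs to $\mathcal Z$ is unchanged.

Run the design with all signs fair. At each site, $Y_x$ lies in at most one ball. Hence there is a ball which receives at most $Cnh^d$ of the values $Y_x$ in expectation. For the alternative, give the signs of this ball the mean $\eta=ch^r$.

Reveal everything except these signs, and reveal them as before, when $Y_x$ falls in the ball. The expected number of informative steps is at most $Cnh^d$, and $\eta^2nh^d$ is small. By Lemma 6.4, the risk at the center of the ball is at least $c\,\eta^2\ge c\,n^{-2r/(2r+d)}$. ■
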